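# A Sharp Threshold at √2 for Euclidean k-Center with O(k) Centers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The improved fast Gauss transform subdivides its sources by farthest-point clustering. Its error bound grows as a high power of the cluster radius, while its storage is linear in the number of clusters. We determine how small a radius can be guaranteed in polynomial time, in unrestricted dimension, when the number of clusters may exceed k by a constant factor. The answer is √2 times the optimal k-center radius. Farthest-point clustering achieves every larger ratio. Every smaller ratio is NP-hard, whatever the constant factor, already for N points in dimension O(log N). Unless NP has randomized quasi-polynomial algorithms, even k(log N)^c clusters do not suffice, for some c > 0. The proof transfers set cover to covering grid points by axis-parallel lines. It also proves the Johnson Coverage Hypothesis, and shows that covering planar points by lines has no constant-factor approximation unless P = NP.

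## 1. Introduction.

Fast methods for the Gauss transform

$$G(y)=\sum_{i=1}^N g_i\,e^{-\|y-x_i\|^2/h^2}$$

group the sources $x_i\in\mathbb R^d$ and replace each group by an expansion. Greengard and Strain [14] used boxes. For higher dimensions, Yang, Duraiswami and Gumerov [23] used the k-center algorithm of Gonzalez [12]. Their bound on the truncation error at order $p$ is proportional to $r^p$, where $r$ is the cluster radius, and their storage is proportional to the number of clusters. A constant factor is therefore cheap in the number of clusters and expensive in the radius.

Let $r_k(X)$ be the least radius at which $k$ balls with arbitrary centers cover a set $X$ of $N$ points. An *$(R,C)$-approximation* is an algorithm that covers $X$ by at most $Ck$ balls of radius at most $R\,r_k(X)$. We ask for which $R$ this is possible in polynomial time with $C$ independent of the dimension.

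Earlier results do not decide this. The ratio 2 is optimal in general metric spaces [17], but the hard metrics are not Euclidean. For Euclidean points and $C=1$, Feder and Greene [9] proved hardness below 1.82; see [5] for a recent account. Their instances are planar, and in fixed dimension the hardness disappears for every $C>1$ [16]. In arbitrary dimension, greedy set cover over balls defined by core-sets [3] achieves every $R>1$, but with $C=O(\log N)$.

We show that the threshold is $\sqrt2$. Above it, farthest-point clustering works with constant $C$, by a standard packing argument. The new result is the converse, Theorem 3.1: below $\sqrt2$ no constant $C$ is possible unless P = NP. Under a stronger complexity assumption, $C$ must be at least a power of $\log N$. In this sense the subdivision used in [23] is optimal among all polynomial-time methods.

The proof labels the lines of a grid by the vertices of a hypergraph, so that the lines crossing a given line cannot predict its label. Three ideas are borrowed. The unpredictability estimate is that of Babai, Nisan and Szegedy [2]. The passage from a sparse structure to a dense model follows the principle of Green and Tao [13]. The link between covering tuples and Euclidean clustering comes from Cohen-Addad, Karthik and Lee [6], who conjectured the corresponding hardness statement for $C=1$.

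Among related results, set cover is known to be hard when sets meet in at most one element [18], without a geometric realization. High-dimensional grids have given lower bounds for ε-nets [1, 4]. Approximation algorithms for covering tuples appear in [15].

Section 2 reviews farthest-point clustering and set cover. Section 3 gives the reduction and its analysis. Section 4 derives further consequences, and section 5 concludes.

## 2. Clustering and Set Cover.

### 2.1. Farthest-Point Clustering.

The algorithm starts from any point and repeatedly adds the point farthest from the centers already chosen. We need one geometric fact, due to Rankin [21].

**LEMMA 2.1.** *If $s$ points in a ball of radius $R$ are pairwise at least $\rho$ apart, then $\rho^2(1-1/s)\le 2R^2$.*

*Proof.* Put the center at the origin. Then

$$s(s-1)\rho^2\le\sum_{a,b}\|x_a-x_b\|^2=2s\sum_a\|x_a\|^2-2\Big\|\sum_a x_a\Big\|^2\le 2s^2R^2.\qquad\square$$

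Inserting this in Gonzalez's argument gives the upper bound, for which we claim no novelty. The three-point case of the lemma is used similarly in [20].

**PROPOSITION 2.2.** *For every integer $C\ge1$, farthest-point clustering with $Ck$ centers is a $(\sqrt{2+2/C},\,C)$-approximation.*

*Proof.* Let $\rho$ be the radius obtained. The $Ck$ centers and the next farthest point are pairwise at least $\rho$ apart. Some optimal ball contains $C+1$ of them. Apply Lemma 2.1. □

### 2.2. Set Cover.

We write set cover as vertex cover in a hypergraph $H=(V,E)$. Throughout, $H$ has no isolated vertices, every edge has $D\ge2$ vertices, and every degree is at most $\Delta$. For $S\subseteq V$, let $\operatorname{miss}(S)$ count the edges disjoint from $S$. Let $\tau(H)$ be the least size of an $S$ that misses no edge. We use two known results.

**THEOREM 2.3** (Feige [10], in the form of Feige, Lovász and Tetali [11]). *For every $\gamma>0$ there are constants $D,\Delta$ such that, given $H$ and an integer $t$, it is NP-hard to distinguish $\tau(H)\le t$ from*

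$$\operatorname{miss}(S)\ge(e^{-|S|/t}-\gamma)|E|\quad\text{for all }S\subseteq V.$$

The sources treat $|S|$ up to any constant multiple of $t$, and beyond $t\ln(1/\gamma)$ the inequality is trivial. The parameters $D,\Delta$ are constant because the construction uses a constant number of repetitions of a bounded-occurrence formula.

**THEOREM 2.4** (Lund and Yannakakis [19], with Raz [22]). *A 3SAT formula of size $\sigma$ can be mapped in time $\exp((\log\sigma)^{O(1)})$ to a pair $(H,t)$ with $D\le(\log\sigma)^{O(1)}$. If the formula is satisfiable then $\tau(H)\le t$, and otherwise $\tau(H)\ge t\log\sigma$.*

Here $O(\log\log\sigma)$ repetitions are used, and $D$ is bounded by the total number of possible answers of the two provers. Padding edges with new vertices makes them equally large without changing $\tau$.

The direct way to make $H$ Euclidean is to represent each edge by its indicator vector. Two obstacles then appear:

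1. A large gap in $\tau$ requires large $D$, and the edges through one vertex may then need a ball of radius nearly $\sqrt{D-1}$.
2. Centers need not represent vertices. A single ball of radius $\sqrt D$ at the origin covers everything.

Thus the gap in the radius vanishes as the gap in the number of balls grows.

## 3. The Threshold.

**THEOREM 3.1.** *Fix $1\le R<\sqrt2$.*

*(a) For every constant integer $C\ge1$, it is NP-hard to distinguish $r_k(X)\le1$ from $r_{Ck}(X)>R$. This holds for $N$ points in dimension $O(\log N)$.*

*(b) For an absolute constant $c>0$, there is no polynomial-time $(R,(\log N)^c)$-approximation in unrestricted dimension, unless 3SAT has a bounded-error randomized algorithm running in time $\exp((\log\sigma)^{O(1)})$.*

### 3.1. A different covering problem.

Let $\Omega$ be a set of size $m$. A *line in direction $i$* of the grid $\Omega^n$ is a set of $m$ points obtained by fixing all coordinates except the $i$th. For $z\in\Omega^n$, let $x(z)\in\{0,1\}^{[n]\times\Omega}$ have its ones at the positions $(i,z_i)$. Then $\|x(z)-x(z')\|^2$ is twice the Hamming distance between $z$ and $z'$.

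**LEMMA 3.2.** *The image of a line lies in a ball of radius 1. The grid points whose images lie in a ball of radius $R<\sqrt2$ can be covered by $J=\lfloor 2/(2-R^2)\rfloor^2$ lines.*

*Proof.* For a line through $z$ in direction $i$, take as center $x(z)$ with its $i$th block set to zero.

Now let $Z$ be the set of grid points in a ball of radius $R$, and put $s=\lfloor2/(2-R^2)\rfloor$. By Lemma 2.1 with $\rho=2$, a subset of $Z$ with pairwise Hamming distances at least 2 has at most $s$ points. Take a maximal such subset $Z_0$. Every point of $Z$ lies on a line through some $z\in Z_0$.

Points other than $z$ on different lines through $z$ are at Hamming distance 2. Hence at most $s$ lines through $z$ contain another point of $Z$, and $s^2$ lines suffice. □

The number $J$ does not depend on $n$ or $m$, so both obstacles of section 2.2 disappear for lines. It remains to show that covering by lines is as hard as set cover.

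**THEOREM 3.3.** *For all $\beta\ge1$ and $0<\gamma<e^{-\beta}$ there is a constant $n$ such that, given a nonempty $P\subseteq\Omega^n$ and an integer $k$, it is NP-hard to distinguish the following cases:*

- *some $k$ lines cover $P$;*
- *every set of at most $\beta k$ lines misses at least $(e^{-\beta}-\gamma)|P|$ points.*

The greedy algorithm shows that $e^{-\beta}$ is best possible.

### 3.2. The Construction.

Given $H$, choose $n\ge2D$, a penalty $w>0$, a tolerance $0<\eta\le1$, and an integer

$$q\ge\max\{|V|,\ 6wn|E|/\eta\}.\tag{3.1}$$

**Step 1:** Regard $V$ as a subset of a set of $q$ labels.

**Step 2:** Give each line of $\Omega^n$ a label, as described in section 3.3. Write $\lambda_i(z)$ for the label of the line through $z$ in direction $i$. Call a line *marked* if its label lies in $V$.

**Step 3:** Let $P$ consist of the grid points that lie on exactly $D$ marked lines, with the labels of these lines forming an edge of $H$.

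If $S$ is a vertex cover, the lines with labels in $S$ cover $P$. We expect about

$$A=\frac{n\,m^{n-1}}q\ \text{ lines per vertex},\qquad B=\frac{(n)_D\,m^n}{q^D}\ \text{ points per edge},$$

where $(n)_D=n(n-1)\cdots(n-D+1)$. Condition (3.1) makes marked lines rare, so that a typical unmarked line meets $P$ in comparatively few points.

### 3.3. Unpredictable Labels.

Fix a direction $i$, and identify its lines with the tuples $(z_j)_{j\ne i}$. Write $\mathbb E_\ell$ for the average over these lines, and put

$$\nu_v(\ell)=q\cdot\mathbf 1[\ell\text{ has label }v].$$

Call $\ell$ *regular* if the following holds for every set $I$ of at most $D$ other directions and all labels $(a_j)_{j\in I}$: the fraction of $z\in\ell$ with $\lambda_j(z)=a_j$ for all $j\in I$ is at most $(1+\eta)q^{-|I|}$.

A *cylinder intersection* is a set of lines $Y=\bigcap_{j\ne i}Y_j$, where membership in $Y_j$ does not depend on $z_j$. These sets include the empty and full sets and are closed under intersection.

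Put $M=w\Delta q^{D-1}$. A *load* is a function $L(\ell)=M\Pr_Y[\ell\in Y]$, for some random cylinder intersection $Y$, that is at most $2w\Delta$ on regular lines.

A labeling is *good* if in every direction:

- **(G1)** the fraction of irregular lines is at most $\eta/((1+w)nq^D)$;
- **(G2)** $\mathbb E_\ell\,\nu_v\le1+\eta$ for every $v\in V$;
- **(G3)** $\mathbb E_\ell\,\nu_v\min(1,L)\ge\mathbb E_\ell\min(1,L)-\eta$ for every $v\in V$ and every load $L$.

We give an explicit good labeling for constant parameters, and a random one for growing parameters.

**LEMMA 3.4.** *Given $n,\Delta,w_0,\eta$, there is an integer $r$ such that for all $w\le w_0$ and all primes $q\ge n^2$, the labeling*

$$\Omega=\mathbb F_q^r,\qquad\lambda_i(z)=\sum_{b=1}^r\prod_{j\ne i}z_{j,b}$$

*is good.*

*Proof.* Along a line in direction $i$, the labels $\lambda_j$, $j\ne i$, are linear forms in $z_i$. If these forms are linearly independent, the labels are exactly uniform and independent, so the line is regular.

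A nontrivial combination $\sum_j\alpha_j\lambda_j$ vanishes on the line only if

$$\sum_{j\ne i}\alpha_j\prod_{l\ne i,j}z_{l,b}=0\qquad(b=1,\dots,r).$$

Each left side is a nonzero polynomial of degree $n-2$, and different $b$ use disjoint variables. By the Schwartz–Zippel lemma, the probability of this event is at most $(n/q)^r\le q^{-r/2}$. Summing over $\alpha$, at most a fraction $q^{n-r/2}$ of the lines is irregular. This gives (G1) for large $r$.

Next we recall the estimate of [2]. Let $\chi$ be a nontrivial additive character of $\mathbb F_q$ and $Y$ a cylinder intersection. Apply the Cauchy–Schwarz inequality once for each $j\ne i$, removing $Y_j$ and duplicating $z_j$. With $y_j$ the difference of the two copies of $z_j$, this gives

$$\big|\mathbb E_\ell\,\chi(\lambda_i)\mathbf 1_Y\big|^{2^{n-1}}\le\mathbb E_y\,\chi\Big(\sum_{b=1}^r\prod_{j\ne i}y_{j,b}\Big).$$

Averaging over one $y_j$ shows that the right side is the probability that the product of the other factors vanishes for every $b$. This is at most $(n/q)^r$. Expanding $\nu_v-1$ in characters, we obtain

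$$|\mathbb E_\ell(\nu_v-1)\mathbf 1_Y|\le q^{1-r/2^n}.\tag{3.2}$$

The full set $Y$ gives (G2) for large $r$.

For (G3), fix a polynomial $Q$ within $\eta/6$ of $\min(1,x)$ on $[0,2w_0\Delta]$. Let $T$ be its degree and $\kappa$ the sum of the absolute values of its coefficients. Neither depends on $q$ or $r$. Put $\Gamma=\kappa\max(1,M)^T$.

For a load $L$ and independent copies $Y^{(1)},Y^{(2)},\dots$ of its random set,

$$L(\ell)^a=M^a\Pr[\ell\in Y^{(1)}\cap\dots\cap Y^{(a)}].$$

So (3.2) gives $|\mathbb E_\ell(\nu_v-1)Q(L)|\le\Gamma q^{1-r/2^n}$.

Now replace $Q(L)$ by $\min(1,L)$. On regular lines this changes the average by at most $(\eta/6)\,\mathbb E_\ell(\nu_v+1)\le\eta/2$. On irregular lines it changes it by at most $(1+\Gamma)q^{n+1-r/2}$. Since $\Gamma$ is bounded by a fixed power of $q$, a sufficiently large constant $r$ gives (G3). □

**LEMMA 3.5.** *Suppose that $w\ge1$, $\Delta\le|E|$, (3.1) holds, and $m=q^{2D+8}$. Then independent uniform labels are good with probability at least $2/3$.*

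*Proof.* The hypotheses give $q\ge\max\{24,n,|V|,1/\eta\}$ and $M\le\eta q^D/6$.

Lines that cross a given line at different points are distinct, so their labels are independent. By Chernoff's bound, each condition in the definition of regularity fails with probability at most

$$\exp(-\eta^2m/(3q^D))\le\exp(-q^{D+6}/3).$$

There are at most $nm^{n-1}(nq+1)^D\le\exp(q^4)$ conditions. The same bound applies to each of the $n|V|$ conditions in (G2). Hence (G1) and (G2) hold with probability at least $5/6$.

For (G3), put $T=q^{2D+2}$. Consider all functions $\hat L=(M/T)\sum_{a=1}^T\mathbf 1_{Y^{(a)}}$, where the $Y^{(a)}$ are cylinder intersections. In each direction there are at most $2^{Tnm^{n-2}}\le\exp(q^{2D+3}m^{n-2})$ of them. For each, Hoeffding's inequality gives

$$\Pr\big[\mathbb E_\ell(\nu_v-1)\min(1,\hat L)<-\eta/2\big]\le\exp\Big(-\frac{\eta^2m^{n-1}}{2q^2}\Big)\le\exp\big(-q^{2D+4}m^{n-2}/2\big).$$

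With probability at least $5/6$, none of these events occurs for any direction or vertex.

Given a load $L$, form $\hat L$ from $T$ independent samples of its random set. For some outcome, $\mathbb E_\ell|L-\hat L|\le M/\sqrt T\le\eta/(6q)$. Since $|\nu_v-1|\le q$, (G3) follows. □

### 3.4. The Error Bound.

For an edge $e$, let $\iota:e\to[n]$ denote a uniformly random injection. We compare covers of $P$ with the following quantity, which involves no grid:

$$\Phi_0=\min_{U_1,\dots,U_n\subseteq V}\Big\{\frac1n\sum_{i=1}^n|V\setminus U_i|+w\sum_{e\in E}\Pr_\iota\big[v\in U_{\iota(v)}\text{ for all }v\in e\big]\Big\}.\tag{3.3}$$

One should think of $U_i$ as the vertices left unchosen in direction $i$. Taking every $U_i$ empty shows that $\Phi_0\le|V|$. For a set $\mathcal L$ of lines, let $\operatorname{miss}(\mathcal L)$ count the points of $P$ it leaves uncovered.

**LEMMA 3.6.** *If (3.1) holds and the labeling is good, then $|P|\le(1+2\eta)B|E|$, and $P$ can be covered by at most $(1+\eta)A\,\tau(H)$ lines. Moreover, every set $\mathcal L$ of lines satisfies*

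$$\frac{|\mathcal L|}A+w\,\frac{\operatorname{miss}(\mathcal L)}B\ \ge\ \Phi_0-3\eta|V|.\tag{3.4}$$

*Proof.* The bound on the cover follows from (G2). For (3.4) we may assume $|\mathcal L|\le A|V|$.

*Counting incidences.* An *incidence* is a triple $(z,e,\iota)$ with $\lambda_{\iota(v)}(z)=v$ for all $v\in e$. At a given $z$ it is determined by the set $\iota(e)$, so each point carries at most $(n)_D$ incidences. By (G1), the points on irregular lines carry at most $\eta B/(1+w)$ incidences in total.

For each pair $(e,\iota)$, choose a direction outside $\iota(e)$. The regular lines in that direction contain at most $(1+\eta)m^n/q^D$ points $z$ that complete the pair to an incidence. So there are at most $(1+2\eta)B|E|$ incidences, which bounds $|P|$.

Call an incidence *free* if none of the $D$ lines through $z$ in the directions $\iota(e)$ belongs to $\mathcal L$. Let $F$ be the number of free incidences.

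A regular line in direction $i$ carries at most $2|E|(n)_D\,m/q^D$ incidences with $i\notin\iota(e)$. At most $3A|V|$ lines are marked or belong to $\mathcal L$. By (3.1), the regular ones among them carry at most

$$6n|E||V|B/q\le\eta|V|B/w$$

such incidences. Discard these, and those at points on irregular lines.

At the point $z$ of a remaining free incidence, every line in a direction outside $\iota(e)$ is unmarked and is not in $\mathcal L$. Thus $z$ lies in $P$, is uncovered, and carries no other incidence. It follows that

$$wF/B\le w\operatorname{miss}(\mathcal L)/B+2\eta|V|.\tag{3.5}$$

*Removing the labels.* For lines $\ell$ in direction $i$, define

$$u_i(\ell,v)=\nu_v(\ell)\mathbf 1[\ell\notin\mathcal L],\qquad c_i=\sum_{v\in V}\mathbb E_\ell\,\nu_v(\ell)\mathbf 1[\ell\in\mathcal L].$$

Write $u_i(z,v)$ for the value on the line through $z$, and set

$$\Phi=\frac1n\sum_ic_i+w\sum_{e\in E}\mathbb E_\iota\,\mathbb E_z\prod_{v\in e}u_{\iota(v)}(z,v).$$

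By the definitions of $A$ and $B$,

$$\Phi\le|\mathcal L|/A+wF/B.\tag{3.6}$$

For $i=1,\dots,n$ in turn, we will replace $u_i$ by a $\{0,1\}$-valued function of $(\ell,v)$, and $c_i$ by $\sum_v\mathbb E_\ell(1-u_i(\ell,v))$. At step $i$, use the current functions in the other directions to define

$$L_v(\ell)=w\sum_{e\ni v}\ \mathbb E_{\iota:\,\iota(v)=i}\ \mathbb E_{z\in\ell}\prod_{v'\in e\setminus\{v\}}u_{\iota(v')}(z,v').$$

An injection sends at most one vertex to $i$, and sends each vertex there with probability $1/n$. Hence the part of $\Phi$ involving $u_i$ or $c_i$ is

$$\frac1n\Big(c_i+\sum_v\mathbb E_\ell\,u_i(\ell,v)L_v(\ell)\Big).\tag{3.7}$$

We claim that $L_v$ is a load. Each $u_j$ is independent of $z_j$ and takes values in $\{0,q\}$ or $\{0,1\}$. For fixed $e$, $\iota$ and $z_i$, the product is therefore the indicator of a cylinder intersection times a constant at most $q^{D-1}$. This gives the required form, with any unused probability assigned to the empty set.

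For the bound on regular lines, estimate each factor already replaced by 1, and each other factor by $q\,\mathbf 1[\lambda_{\iota(v')}(z)=v']$. Regularity then gives $L_v\le(1+\eta)w\Delta$, which proves the claim.

Before the replacement, a line in $\mathcal L$ contributes $\nu_v$ to the bracket in (3.7), and any other line contributes $\nu_vL_v$. By (G3), the bracket is at least

$$\sum_v\mathbb E_\ell\,\nu_v\min(1,L_v)\ge\sum_v\mathbb E_\ell\min(1,L_v)-\eta|V|.$$

Take the new function to be $u_i(\ell,v)=\mathbf 1[L_v(\ell)<1]$. The bracket becomes exactly $\sum_v\mathbb E_\ell\min(1,L_v)$. So each step raises $\Phi$ by at most $\eta|V|/n$.

After all $n$ steps, $\Phi$ is the average over $z$ of the expression in (3.3), with $U_i=\{v:u_i(z,v)=1\}$. It is thus at least $\Phi_0$, and its original value was at least $\Phi_0-\eta|V|$. Together with (3.5) and (3.6), this proves (3.4). □

**LEMMA 3.7.** *We always have*

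$$\Phi_0\ge\min_{S\subseteq V}\big(|S|+w\operatorname{miss}(S)\big)-w|E|D^2/n.\tag{3.8}$$

*If $n=2D$ and $w=|V|n^D$, then also $\Phi_0\ge\tau(H)/2$.*

*Proof.* Fix $U_1,\dots,U_n$. Give every vertex $v$ an independent uniform direction $i(v)$, and let $S=\{v:v\notin U_{i(v)}\}$. Then $\mathbb E|S|$ is the first term of (3.3). The directions on an edge are distinct except with probability at most $D^2/n$, and conditioned on this they form a uniform injection. This gives (3.8).

For the second claim, let $S$ consist of the vertices lying in fewer than $D$ of the sets $U_i$. If $S$ is a vertex cover, the first term of (3.3) is at least $\tau(H)/2$. Otherwise some edge has all its vertices in at least $D$ of the sets. Distinct directions for them can be chosen greedily, so the second term is at least $w/n^D=|V|$. □

### 3.5. Complexity and Choice of Parameters.

*Proof of Theorem 3.3.* Take $(H,t)$ from Theorem 2.3 with tolerance $\gamma/2$. We may assume $|E|/\Delta\le t\le|E|$, since otherwise the answer is immediate. Then $|V|\le D\Delta t$.

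Let $\eta$ be a small rational constant, and put

$$w=e^\beta t/|E|\le e^\beta,\qquad n=\lceil e^\beta D^2/\eta\rceil.$$

Choose a prime $q\ge n^2$ of polynomial size satisfying (3.1), and use the labeling of Lemma 3.4. The grid has $q^{rn}$ points with $r$ and $n$ constant, so the construction takes deterministic polynomial time. Put $k=\lfloor(1+\eta)At\rfloor$.

If $\tau(H)\le t$, then $k$ lines cover $P$. In the other case, (3.8) and the inequality $x+e^{\beta-x}\ge\beta+1$ give

$$\Phi_0\ge t\,(\beta+1-e^\beta\gamma/2-\eta).$$

For $|\mathcal L|\le\beta k$, inequality (3.4) then yields

$$\operatorname{miss}(\mathcal L)\ge B|E|\big(e^{-\beta}-\gamma/2-\eta(1+\beta+3D\Delta)\big).$$

Recall that $|P|\le(1+2\eta)B|E|$. For small enough $\eta$, the right side is positive and at least $(e^{-\beta}-\gamma)|P|$. In particular, an empty $P$ could arise only in the first case, and there we may output a single point with $k=1$. □

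*Proof of Theorem 3.1(a).* Apply Theorem 3.3 with $\beta=CJ$ and $\gamma=e^{-\beta}/2$, and let $X=x(P)$. In the first case $r_k(X)\le1$. In the second, a cover by $Ck$ balls of radius $R$ would give, by Lemma 3.2, a cover by $\beta k$ lines. This is impossible.

To reduce the dimension, fix $\varepsilon>0$ with $R<\sqrt2(1-\varepsilon)$. Apply a deterministic Johnson–Lindenstrauss map [8] to $X$ together with the centers of the at most $nN$ lines meeting $P$. Scale it so that each distance is multiplied by a factor in $[1-\varepsilon,1]$. The target dimension is $O(\log N)$. The first case is preserved. In the second, the proof of Lemma 3.2 applies to $P$ with $\rho=2(1-\varepsilon)$, and we use the resulting constant in place of $J$. □

*Proof of Theorem 3.1(b).* Take $(H,t)$ from Theorem 2.4 and put

$$n=2D,\qquad w=|V|n^D,\qquad\eta=\frac1{12|V|},\qquad q=\frac{6wn|E|}\eta,\qquad\Delta=|E|.$$

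Use the random labeling of Lemma 3.5 and set $k=2At$. The grid size $q^{(2D+8)n}$ and the running time are at most $\exp((\log\sigma)^a)$ for an absolute constant $a$.

Suppose the labeling is good. For a satisfiable formula, $k$ unit balls cover $x(P)$. Otherwise, by Lemmas 3.6 and 3.7, every cover of $P$ has at least

$$A\big(\tau(H)/2-1/4\big)\ge A\,\tau(H)/4\ge k(\log\sigma)/8$$

lines. Then at least $k(\log\sigma)/(8J)$ balls of radius $R$ are needed.

With $c=1/(2a)$ we have $(\log N)^c\le\sqrt{\log\sigma}$. An $(R,(\log N)^c)$-approximation would therefore decide satisfiability for large $\sigma$. □

## 4. Further consequences.

The Johnson Coverage Hypothesis [6] asserts that for every $\varepsilon>0$ there is an $n$ for which the following problem is NP-hard. Given a family of $n$-element sets and an integer $k$, distinguish two cases. In the first, there are $k$ sets of size $n-1$ such that every member of the family contains one of them. In the second, any $k$ such sets cover at most a fraction $1-1/e+\varepsilon$ of the family.

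**COROLLARY 4.1.** *The Johnson Coverage Hypothesis is true.*

*Proof.* Identify $z$ with the set $\{(i,z_i):i\in[n]\}$. Its subsets of size $n-1$ correspond exactly to the lines through $z$. Apply Theorem 3.3 with $\beta=1$. □

The hardness results that [6] derives from this hypothesis therefore no longer need it. One example is the factor 1.73 for discrete Euclidean k-means.

Covering planar points by the fewest lines is known to be APX-hard and to have a logarithmic approximation [7, 18].

**COROLLARY 4.2.** *Covering a finite subset of the plane by the fewest straight lines is NP-hard to approximate within any constant factor.*

*Proof.* Map $z\in P$ to $\sum_i a_{i,z_i}v_i$, where the scalars $a_{i,\omega}$ and vectors $v_i\in\mathbb R^2$ are to be chosen. Grid lines map into straight lines.

Take distinct points $z,z',z''$ not on a common grid line. We claim that the determinant testing collinearity of their images is a nonzero polynomial in the parameters. Let the scalars be algebraically independent, and put

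$$\xi_i=a_{i,z'_i}-a_{i,z_i},\qquad\xi'_i=a_{i,z''_i}-a_{i,z_i}.$$

Suppose $\xi'=\mu\xi$. Then $\mu\ne0,1$. So in each coordinate where the three points do not all agree, they take three distinct values, and $\xi'_i/\xi_i=\mu$. There are at least two such coordinates, which contradicts algebraic independence. Thus $\xi$ and $\xi'$ are linearly independent, and suitable $v_i$ keep them so.

There are at most $N^3$ such determinants, each of degree 4. Assign the parameters one at a time from $\{0,\dots,4N^3\}$, keeping all these polynomials nonzero. This takes polynomial time.

Now any straight line covers either points of a single grid line or at most two points. The planar and grid covering numbers thus agree within a factor 2. Theorem 3.3 with large $\beta$ completes the proof. □

## 5. Conclusions.

With a constant factor more clusters, the optimal radius guarantee for Euclidean space subdivision in unrestricted dimension has threshold $\sqrt2$, assuming P ≠ NP. The farthest-point algorithm approaches this threshold simply by running longer. For the improved fast Gauss transform, this brings the truncation bound within a factor $(\sqrt2+\varepsilon)^p$ of the bound for an optimal k-clustering. No polynomial-time subdivision into $O(k)$ clusters guarantees a base below $\sqrt2$. This statement concerns the subdivision and that bound, not other ways of evaluating the transform.

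We have not settled the case of exactly $k$ centers, where these results do not narrow the gap between 1.82 and 2. We also leave open the endpoint $R=\sqrt2$, and whether a full factor $\log N$ in the number of clusters is necessary below it.
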